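\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\cang}{\overline{\angle}}

\title{Jointly firmly nonexpansive families of mappings\\ without fixed points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Sipo\c s proved that, in a complete CAT(0) space, the curve obtained by applying a jointly firmly nonexpansive family of mappings to a point converges whenever it is bounded. We study how much of this survives for unbounded curves, with limits taken in the visual boundary. The cluster set always has angular diameter at most $\pi/2$. Conversely, every nonempty subset of the boundary of diameter at most $\pi/2$ which is compact and connected in the angular metric is the cluster set of a proximal curve of a Lipschitz convex function. It follows that all such curves in a proper CAT(0) space converge, in the space or in its boundary, if and only if the space has the visibility property. We also obtain a complete list of the cluster sets in Euclidean spaces. Finally, we find the exact condition on the growth of an unbounded curve which forces convergence in all complete CAT(0) spaces; when it is violated, convergence fails already in the Euclidean plane.
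\end{abstract}

\section{Introduction}

Jointly firmly nonexpansive families of mappings were introduced by Leu\c stean, Nicolae and Sipo\c s \cite{LNS18} as a common abstraction of the resolvents of convex functions, nonexpansive mappings and monotone operators. In \cite{Sip20}, Sipo\c s characterized them by the resolvent identity and studied their behaviour at infinity. He showed that if $(T_\gamma)_{\gamma>0}$ is such a family on a complete CAT(0) space and the curve $(T_\gamma x)_{\gamma>0}$ is bounded, then it converges to the common fixed point nearest to $x$. When there is no common fixed point, the curve leaves every bounded set, and the theorem can only be extended by looking for a limit in the boundary of the space.

Such an extension is known in two kinds of situations. The first is negative curvature. Goebel and Reich \cite[Section 25]{GR84} showed that the approximating curves of a fixed point free nonexpansive mapping of the Hilbert ball converge to a boundary point; for related results of Wolff--Denjoy type, see \cite{Kar01} for iterates and \cite{HW23} for resolvents. The second is linear growth. For a maximally monotone operator $A$ on a Hilbert space, $J_{\gamma A}x/\gamma$ converges \cite{Rei81}, so the curve has a limiting direction if that limit is nonzero; analogues for iterates and gradient flows in CAT(0) spaces are given in \cite{KM99,CL10}. Outside these situations there are counterexamples in linear spaces. Ryu \cite{Ryu18} disproved the conjecture of \cite{BDM16} that the iterates of a fixed point free nonexpansive mapping always converge in direction, and observed that their limiting directions have pairwise nonnegative inner products. Ji, Dud\'ik, Schapire and Telgarsky \cite{JDST20} constructed a convex function on a Euclidean space whose regularization path, a reparametrized resolvent curve, oscillates in direction. These examples leave open in which spaces convergence fails, how badly it fails, and at which speeds of escape.

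{\it Our aim is to determine how far the convergence theorem of \cite{Sip20} extends to unbounded curves, in terms of both the geometry of the space and the growth of the curve.}

Section~\ref{sec:prelim} collects the facts that we use about resolvents and boundaries; all spaces are complete CAT(0) spaces. In Section~\ref{sec:limit}, we bound the angle between two points of a resolvent curve in terms of its growth $r(\gamma)=d(x,T_\gamma x)$. This shows that the limit set has angular diameter at most $\pi/2$, and it yields a series test on $r$ which guarantees convergence. Section~\ref{sec:real} contains the main construction, Theorem~\ref{main}. Every Lipschitz path in the boundary whose points make pairwise acute angles is, after a change of parameter, exactly the path of directions of a proximal curve. Moreover, the growth may be prescribed within a class which contains arbitrarily slow unbounded functions and arbitrarily fast sublinear ones. We deduce that a proper space admits the extension of the convergence theorem if and only if it is a visibility space (Corollary~\ref{vis}), and we classify the limit sets in $\R^n$ (Corollary~\ref{eucl}). In Section~\ref{sec:growth}, we show that the series test is exact: if an unbounded growth function fails it, then in Hilbert spaces all the paths above occur with precisely that growth (Theorem~\ref{exact}).

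\section{Preliminaries}\label{sec:prelim}

Throughout, $(X,d)$ is a complete CAT(0) space, and $(1-t)x+ty$ denotes the point of the geodesic from $x$ to $y$ at distance $t\,d(x,y)$ from $x$. The space is {\it proper} if its closed balls are compact.

By \cite[Theorem 3.3]{Sip20}, a family $(T_\gamma)_{\gamma>0}$ of self-mappings of $X$ is {\it jointly firmly nonexpansive} if and only if each $T_\gamma$ is nonexpansive and, for all $\gamma>0$, $t\in[0,1)$ and $x\in X$,
\begin{equation}\label{resid}
T_{(1-t)\gamma}((1-t)x+tT_\gamma x)=T_\gamma x.
\end{equation}
The reader may take this as the definition. The following families are jointly firmly nonexpansive \cite{LNS18}:
\begin{itemize}
\item the proximal mappings of a proper convex lower semicontinuous function $f$, where $J_{\gamma f}x$ is the unique minimizer of $f+\frac1{2\gamma}d^2(x,\cdot)$;
\item the resolvents of a nonexpansive mapping $T$, where $R_{T,\gamma}x$ is the unique point $z$ such that $z=\frac1{1+\gamma}x+\frac\gamma{1+\gamma}Tz$;
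\item the resolvents $J_{\gamma A}=(I+\gamma A)^{-1}$ of a maximally monotone operator $A$ on a Hilbert space.
\end{itemize}
Their fixed points are the minimizers of $f$, the fixed points of $T$ and the zeros of $A$, respectively.

Every jointly firmly nonexpansive family is {\it jointly $(P_2)$}, meaning that for all $\lambda$, $\mu>0$ and $x$, $y\in X$, with $p:=T_\lambda x$ and $q:=T_\mu y$,
\begin{equation}\label{p2}
\frac1\mu\left(d^2(p,q)+d^2(y,q)-d^2(y,p)\right)\leq\frac1\lambda\left(d^2(x,q)-d^2(x,p)-d^2(p,q)\right).
\end{equation}
The members of a jointly $(P_2)$ family are nonexpansive and all have the same set of fixed points \cite{LNS18}, which we denote by $F$. We call $(T_\gamma x)_{\gamma>0}$ a {\it resolvent curve}. Our positive results are proved for jointly $(P_2)$ families, while all our examples are jointly firmly nonexpansive.

\begin{theorem}[{\cite[Theorem 5.3]{Sip20}}]\label{sipos}
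Let $(T_\gamma)_{\gamma>0}$ be jointly $(P_2)$ and let $x\in X$. If $(T_{\lambda_n}x)$ is bounded for some sequence $\lambda_n\to\infty$, then $F\neq\emptyset$ and $T_\gamma x$ converges, as $\gamma\to\infty$, to the point of $F$ nearest to $x$.
\end{theorem}

For the following facts, see \cite[Chapters II.1, II.8 and II.9]{BH99}. The {\it boundary} $\partial X$ is the set of asymptote classes of geodesic rays, and $\ol X:=X\cup\partial X$. For $o\in X$ and $y\in\ol X\setminus\{o\}$, let $c_{o,y}$ be the unit speed segment or ray from $o$ to $y$. We equip $\ol X$ with the {\it cone topology}, which is metrizable and does not depend on $o$. In it, $y_n\to\xi\in\partial X$ if and only if $d(o,y_n)\to\infty$ (boundary points being at infinite distance) and $c_{o,y_n}(\rho)\to c_{o,\xi}(\rho)$ for every $\rho>0$. Two sequences in $X$ at bounded distance from each other have the same cluster points in $\partial X$. If $X$ is proper, then $\ol X$ is compact.

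The Euclidean comparison angle $\cang_o(y,z)$ does not increase when $y$ and $z$ are moved towards $o$ along geodesics. In particular, for $0<\rho\leq\min\{d(o,y),d(o,z)\}$,
\begin{equation}\label{proj}
d(c_{o,y}(\rho),c_{o,z}(\rho))\leq\rho\,\cang_o(y,z).
\end{equation}
The {\it angular metric} on $\partial X$ is given, independently of $o$, by
\begin{equation}\label{ang}
\angle(\xi,\zeta)=\sup_{s,t>0}\cang_o(c_{o,\xi}(s),c_{o,\zeta}(t)),
\end{equation}
and $(\partial X,\angle)$ is a CAT(1) space \cite[II.9.8, II.9.13]{BH99}. We have $d(c_{o,\xi}(\rho),c_{o,\zeta}(\rho))\leq\rho\,\angle(\xi,\zeta)$, so this metric induces a topology at least as fine as the cone topology. Unless the angular metric is mentioned, topological terms refer to the cone topology. In a Hilbert space, $\partial X$ is the unit sphere, $\angle$ is the usual angle, and the two topologies agree.

The {\it Busemann function} $b_{o,\xi}(y):=\lim_{t\to\infty}(d(y,c_{o,\xi}(t))-t)$ is convex and $1$-Lipschitz, and $b_{o,\xi}(c_{o,\xi}(s))=-s$ for all $s\geq0$. By \eqref{ang}, $d^2(c_{o,\zeta}(s),c_{o,\xi}(t))\leq s^2+t^2-2st\cos\angle(\xi,\zeta)$. Letting $t\to\infty$, we get that
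\begin{equation}\label{bus}
b_{o,\xi}(c_{o,\zeta}(s))\leq-s\cos\angle(\xi,\zeta).
\end{equation}

Finally, $X$ is a {\it visibility space} if any two distinct points of $\partial X$ are joined by a geodesic line, in which case they are at angular distance $\pi$. If $X$ is proper and is not a visibility space, then $(\partial X,\angle)$ contains a nonconstant geodesic segment \cite[II.9.21]{BH99}.

\section{The limit set at infinity}\label{sec:limit}

\begin{definition}
A {\em growth function} is a nondecreasing function $r:(0,\infty)\to(0,\infty)$ such that $v(\gamma):=r(\gamma)/\gamma$ is nonincreasing.
\end{definition}

We also write $r_\gamma$ and $v_\gamma$ for the values of these functions. For $\lambda\leq\mu$ we have $1\leq r_\mu/r_\lambda\leq\mu/\lambda$, so $r$ is locally Lipschitz. Define $\Theta(\lambda,\mu)\in[0,\pi/2)$ by
$$\cos\Theta(\lambda,\mu)=\frac{r_\lambda v_\lambda+r_\mu v_\mu}{r_\mu v_\lambda+r_\lambda v_\mu},$$
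or, equivalently, by
\begin{equation}\label{theta}
\tan^2\frac{\Theta(\lambda,\mu)}2=\frac{r_\mu-r_\lambda}{r_\mu+r_\lambda}\cdot\frac{v_\lambda-v_\mu}{v_\lambda+v_\mu}.
\end{equation}
The second form shows that $\Theta(\lambda,\mu)$ does not decrease when the interval $[\lambda,\mu]$ is enlarged.

\begin{lemma}\label{angle}
Let $(T_\gamma)_{\gamma>0}$ be jointly $(P_2)$ and let $x\in X\setminus F$. Then $r(\gamma):=d(x,T_\gamma x)$ is a growth function, the curve $(T_\gamma x)$ is continuous and, for all $\lambda\leq\mu$,
$$\cang_x(T_\lambda x,T_\mu x)\leq\Theta(\lambda,\mu).$$
\end{lemma}

\begin{proof}
Since $x\notin F$, $r$ is positive. Taking $y:=x$ in \eqref{p2} gives the inequality
\begin{equation}\label{basic}
(\lambda+\mu)\,d^2(T_\lambda x,T_\mu x)\leq(\mu-\lambda)(r_\mu^2-r_\lambda^2),
\end{equation}
which already appears in the proof of \cite[Proposition 3.10]{LNS18}. Let $\theta$ be the comparison angle in the statement. Substituting $d^2(T_\lambda x,T_\mu x)=r_\lambda^2+r_\mu^2-2r_\lambda r_\mu\cos\theta$, we get that $\mu r_\lambda^2+\lambda r_\mu^2\leq(\lambda+\mu)r_\lambda r_\mu\cos\theta$. After division by $\lambda\mu$, this reads
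$$r_\lambda v_\lambda+r_\mu v_\mu\leq(r_\mu v_\lambda+r_\lambda v_\mu)\cos\theta.$$
In particular, $(r_\mu-r_\lambda)(v_\lambda-v_\mu)\geq0$. For $\lambda<\mu$, this product would be negative if either $r_\mu<r_\lambda$ or $v_\mu>v_\lambda$. Hence $r$ is a growth function, and the last display says that $\theta\leq\Theta(\lambda,\mu)$. The continuity of the curve follows from that of $r$ and \eqref{basic}.
\end{proof}

We call $r$ the {\it growth} of the curve. If $F\neq\emptyset$, then $r$ is bounded, by nonexpansiveness. If $F=\emptyset$, then $r(\gamma)\to\infty$, by Theorem~\ref{sipos}. In the latter case, the {\it limit set} of the family is the set $\Lambda\subseteq\partial X$ of all cluster points of $T_\gamma x$ as $\gamma\to\infty$. It does not depend on $x$, because $d(T_\gamma x,T_\gamma y)\leq d(x,y)$.

\begin{theorem}\label{limit}
Let $(T_\gamma)_{\gamma>0}$ be jointly $(P_2)$, with $F=\emptyset$. Then:
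\begin{enumerate}[(a)]
\item $\angle(\xi,\zeta)\leq\pi/2$ for all $\xi$, $\zeta\in\Lambda$;
\item if $X$ is proper, then $\Lambda$ is nonempty, compact and connected.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $T_{\lambda_n}x\to\xi$ and $T_{\mu_n}x\to\zeta$, and let $s$, $t>0$. By Lemma~\ref{angle} and the monotonicity of comparison angles, for large $n$,
$$\cang_x\left(c_{x,T_{\lambda_n}x}(s),c_{x,T_{\mu_n}x}(t)\right)<\pi/2.$$
Passing to the limit and using \eqref{ang}, we obtain (a). For (b), note that $\Lambda$ is the intersection of the closures in $\ol X$ of the sets $\{T_\gamma x\mid\gamma\geq\Gamma\}$, and that these closures form a decreasing family of nonempty compact connected sets.
\end{proof}

\begin{definition}
A growth function $r$ is {\em confining} if there is an increasing sequence $\gamma_k\to\infty$ such that
\begin{equation}\label{test}
\sum_{k=0}^\infty\sqrt{\left(1-\frac{r(\gamma_k)}{r(\gamma_{k+1})}\right)\left(1-\frac{v(\gamma_{k+1})}{v(\gamma_k)}\right)}<\infty.
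\end{equation}
\end{definition}

By \eqref{theta}, the $k$-th term is within a factor of $2$ of $\Theta(\gamma_k,\gamma_{k+1})$, so \eqref{test} is equivalent to $\sum_k\Theta(\gamma_k,\gamma_{k+1})<\infty$. If $\sup r<\infty$, or if $\inf v>0$, then $r$ is confining, since the first, respectively the second, factor can be made at most $4^{-k}$. Thus boundedness and linear growth are two symmetric special cases of \eqref{test}.

\begin{theorem}\label{conv}
Let $(T_\gamma)_{\gamma>0}$ be jointly $(P_2)$, with $F=\emptyset$, and let $x\in X$. Assume that either the growth of $(T_\gamma x)$ is confining or $X$ is Gromov hyperbolic. Then $T_\gamma x$ converges to a point of $\partial X$.
\end{theorem}

\begin{proof}
Write $c_\gamma$ for $c_{x,T_\gamma x}$. It suffices to show that, for each $\rho>0$, $c_\gamma(\rho)$ is Cauchy as $\gamma\to\infty$. Indeed, the limits then form a geodesic ray, and $T_\gamma x$ converges to its endpoint.

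Suppose that $(\gamma_k)$ satisfies \eqref{test}. Let $j$ be such that $r(\gamma_j)\geq\rho$, and let $\gamma_j\leq\lambda\leq\mu$. Subdivide $[\lambda,\mu]$ at the points $\gamma_k$. By \eqref{proj}, Lemma~\ref{angle} and the monotonicity of $\Theta$,
$$d(c_\lambda(\rho),c_\mu(\rho))\leq\rho\sum_{k\geq j}\Theta(\gamma_k,\gamma_{k+1}),$$
which tends to $0$ as $j\to\infty$.

Suppose now that $X$ is Gromov hyperbolic. Then there is a $\delta$ such that $d(c_{x,y}(t),c_{x,z}(t))\leq\delta$ whenever $2t\leq d(x,y)+d(x,z)-d(y,z)$ \cite[III.H.1.17]{BH99}. For $\lambda\leq\mu$, \eqref{basic} gives $d(T_\lambda x,T_\mu x)\leq r_\mu$, so $d(c_\lambda(r_\lambda/2),c_\mu(r_\lambda/2))\leq\delta$. By the convexity of the metric, $d(c_\lambda(\rho),c_\mu(\rho))\leq2\delta\rho/r_\lambda$ as soon as $r_\lambda\geq2\rho$.
\end{proof}

\section{The realization of paths in the boundary}\label{sec:real}

We call a mapping $\eta:[0,\infty)\to\partial X$ an {\it acute path} if it is $1$-Lipschitz for the angular metric and $\angle(\eta(s),\eta(t))<\pi/2$ for all $s$ and $t$. Its {\it limit set} is the set of cluster points of $\eta(s)$ as $s\to\infty$. The first lemma provides a large supply of such paths.

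\begin{lemma}\label{paths}
Let $K\subseteq\partial X$ be a nonempty separable set which, in the angular metric, is connected and has diameter at most $\pi/2$. Then the closure of $K$ is the limit set of an acute path.
\end{lemma}

\begin{proof}
We use convex combinations in the CAT(1) space $(\partial X,\angle)$. Let $p$, $q$, $w$ be at pairwise distances at most $\pi/2$, and let $y:=(1-t)p+tq$. If $L:=\angle(p,q)>0$, comparison with the sphere gives
$$\sin L\,\cos\angle(w,y)\geq\sin((1-t)L)\cos\angle(w,p)+\sin(tL)\cos\angle(w,q).$$
We therefore have the following fact, which is trivial when $L=0$:
\begin{equation}\label{cat1}
\angle(w,y)\leq\pi/2,\quad\text{with strict inequality if }t>0\text{ and }\angle(w,q)<\pi/2.
\end{equation}

Take a sequence $(p_j)$ which lists each point of a countable dense subset of $K$ infinitely often. By connectedness, $p_j$ and $p_{j+1}$ are joined by a finite chain in $K$ whose steps have angular length at most $2^{-j}$. Concatenating these chains gives a sequence $(k_n)$ in $K$ with $\angle(k_n,k_{n+1})\to0$, whose set of cluster points is the closure of $K$.

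Fix $z\in K$, and put $t_n:=1/(n+1)$ and $z_n:=(1-t_n)k_n+t_nz$. By \eqref{cat1}, $\angle(z,z_n)<\pi/2$ and $\angle(k_j,z_n)\leq\pi/2$ for all $j$ and $n$. Applying \eqref{cat1} again, with $w:=z_n$, $p:=k_j$ and $q:=z$, we get that $\angle(z_n,z_j)<\pi/2$.

Let $\eta$ run through the geodesic from $z_n$ to $z_{n+1}$, at constant speed, during $[2n,2n+2]$. It is $1$-Lipschitz. By \eqref{cat1}, each of its points is at distance less than $\pi/2$ from each $z_j$, and hence, by \eqref{cat1} once more, from each of its other points. Finally, the angular distance from $k_n$ to the points of $\eta([2n,2n+2])$ tends uniformly to $0$, so $\eta$ and $(k_n)$ have the same cluster points.
\end{proof}

\begin{lemma}\label{slow}
Let $\eta$ be an acute path, and let $\omega:[0,\infty)\to[0,\pi/2)$ be an increasing homeomorphism with $\lim_{t\to0}\omega(t)/t>0$. Then there is an increasing homeomorphism $\sigma$ of $[0,\infty)$ such that, for all $s\leq t$,
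$$\angle(\eta(\sigma(s)),\eta(\sigma(t)))\leq\omega(t-s).$$
\end{lemma}

\begin{proof}
By compactness, each set $\eta([0,n])$ has diameter less than $\pi/2$. Choose $1\leq M_1\leq M_2\leq\ldots$ such that this diameter is at most $\omega(M_n)$, and put
$$\eps_n:=\min\left\{\frac1{M_{n+1}},\ \inf_{0<t\leq M_{n+1}}\frac{\omega(t)}t\right\}.$$
The sequence $(\eps_n)_{n\geq1}$ is positive and nonincreasing. Let $\sigma$ be the piecewise linear function with $\sigma(0)=0$ which has slope $\eps_n$ while it crosses $[n-1,n]$.

Let $s<t$, and let $n\geq1$ be such that $\sigma(t)\in[n-1,n]$. If $t-s\geq M_n$, the conclusion follows from the choice of $M_n$. Otherwise, put $k:=\max\{n-1,1\}$. Then $t-s<M_{k+1}\leq1/\eps_k$, which is the time needed to cross $[k-1,k]$, so $\sigma(s)\geq k-1$. Thus the slope of $\sigma$ on $[s,t]$ is at most $\eps_k$, and $\sigma(t)-\sigma(s)\leq\eps_k(t-s)\leq\omega(t-s)$. We conclude since $\eta$ is $1$-Lipschitz.
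\end{proof}

The next result turns a slowly moving path into a proximal curve. The function is obtained as a supremum of its intended supporting functions, as in Rockafellar's treatment of cyclic monotonicity \cite{Roc66}. Busemann functions take the place of affine ones, as they do in \cite{CK25,GLLN24}. What makes this work in an arbitrary space is that the estimate \eqref{bus} points in the required direction.

\begin{proposition}\label{interp}
Let $o\in X$ and let $r$ be a growth function. Let $m:(0,\infty)\to\R$ and $(\xi_\gamma)_{\gamma>0}\subseteq\partial X$ be such that, for all $\lambda\leq\mu$, putting $\Delta:=m(\mu)-m(\lambda)$, we have that
\begin{equation}\label{clock}
0\leq\Delta\leq\min\left\{\log\frac{r_\mu}{r_\lambda},\log\frac{v_\lambda}{v_\mu}\right\}\qquad\text{and}\qquad\cos\angle(\xi_\lambda,\xi_\mu)\geq(1+\Delta)e^{-\Delta}.
\end{equation}
Then there is a proper convex lower semicontinuous function $f$ on $X$ such that, for all $\gamma>0$,
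$$J_{\gamma f}o=c_{o,\xi_\gamma}(r_\gamma).$$
If $L:=\sup v$ is finite, then $f$ is $L$-Lipschitz.
\end{proposition}

\begin{proof}
Put
$$u_\gamma:=c_{o,\xi_\gamma}(r_\gamma),\qquad\vp(\gamma):=-\int_1^\gamma v(t)r'(t)\,dt,\qquad\ell_\gamma:=\vp(\gamma)+v_\gamma\,(b_{o,\xi_\gamma}+r_\gamma),$$
and let $f:=\sup_{\gamma>0}\ell_\gamma$. This function is convex and lower semicontinuous. We claim that $f(u_\gamma)=\vp(\gamma)$ for all $\gamma$.

We have $\ell_\gamma(u_\gamma)=\vp(\gamma)$. It remains to show, for $\lambda<\mu$, that $\ell_\lambda(u_\mu)\leq\vp(\mu)$ and $\ell_\mu(u_\lambda)\leq\vp(\lambda)$. Put $\kappa:=\cos\angle(\xi_\lambda,\xi_\mu)$ and $I:=\vp(\lambda)-\vp(\mu)=\int_\lambda^\mu v(t)r'(t)\,dt$. By \eqref{bus}, it suffices to prove that
\begin{equation}\label{goal}
v_\mu(r_\mu-\kappa r_\lambda)\leq I\leq v_\lambda(\kappa r_\mu-r_\lambda).
\end{equation}
Let $t\in[\lambda,\mu]$. Writing $\Delta=(m(t)-m(\lambda))+(m(\mu)-m(t))$ and using \eqref{clock} on both terms, we get that
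$$e^\Delta\leq\frac{v_\lambda}{v_t}\cdot\frac{r_\mu}{r_t}\qquad\text{and}\qquad e^\Delta\leq\frac{r_t}{r_\lambda}\cdot\frac{v_t}{v_\mu}.$$
Put $s_0:=e^{-\Delta}r_\mu$ and $s_1:=e^\Delta r_\lambda$. Both lie in $[r_\lambda,r_\mu]$, by \eqref{clock}. Since $v$ is nonincreasing, it follows that
$$v_\mu\max\{1,s_1/r_t\}\leq v_t\leq v_\lambda\min\{1,s_0/r_t\}.$$
Multiplying by $r'(t)$ and integrating, we obtain
\begin{align*}
I&\leq v_\lambda\int_{r_\lambda}^{r_\mu}\min\{1,s_0/s\}\,ds=v_\lambda\left((1+\Delta)e^{-\Delta}r_\mu-r_\lambda\right),\\
I&\geq v_\mu\int_{r_\lambda}^{r_\mu}\max\{1,s_1/s\}\,ds=v_\mu\left(r_\mu-(1-\Delta)e^{\Delta}r_\lambda\right).
\end{align*}
Now $(1-\Delta)e^\Delta\leq(1+\Delta)e^{-\Delta}\leq\kappa$, the first inequality being equivalent to $\tanh\Delta\leq\Delta$. This proves \eqref{goal} and the claim. In particular, $f$ is proper. If $L$ is finite, then $f$ is $L$-Lipschitz, since each $\ell_\gamma$ is.

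Finally, let $y\in X$ and put $s:=d(o,y)$. Since $b_{o,\xi_\gamma}(y)\geq-s$,
$$f(y)+\frac{s^2}{2\gamma}\geq\vp(\gamma)+v_\gamma(r_\gamma-s)+\frac{s^2}{2\gamma}=\vp(\gamma)+\frac{r_\gamma^2}{2\gamma}+\frac{(s-r_\gamma)^2}{2\gamma}\geq f(u_\gamma)+\frac{d^2(o,u_\gamma)}{2\gamma},$$
so $J_{\gamma f}o=u_\gamma$.
\end{proof}

We say that a growth function $r$ is {\it balanced} if
$$\int_1^\infty\min\left\{\frac{r'(t)}{r(t)},-\frac{v'(t)}{v(t)}\right\}dt=\infty.$$
This implies that $r\to\infty$ and $v\to0$. Examples are $\gamma^\alpha$ with $0<\alpha<1$, and $\min\{\gamma,\sqrt\gamma\}$.

Balanced functions may grow arbitrarily slowly. Given a positive function $h$ tending to $\infty$, choose $\gamma_0:=1$ and $\gamma_{k+1}\geq4\gamma_k$ such that $h\geq2^{k+1}$ on $[\gamma_k,\infty)$ for all $k\geq1$. Let $r(\gamma):=\sqrt\gamma$ on $(0,1]$ and $r(\gamma):=2^k\min\{\sqrt{\gamma/\gamma_k},2\}$ on $[\gamma_k,\gamma_{k+1}]$. The minimum in the integral is then $r'/r$, so $r$ is balanced, and eventually $r\leq h$. Moreover, $\gamma/r(\gamma)$ is balanced whenever $r$ is. Hence every positive function which is $o(\gamma)$ is eventually dominated by a balanced one.

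\begin{theorem}\label{main}
Let $o\in X$ and let $r$ be a balanced growth function.
\begin{enumerate}[(a)]
\item For every acute path $\eta$, there are a continuous, nondecreasing and surjective $\tau:(0,\infty)\to[0,\infty)$ and a proper convex lower semicontinuous function $f$ on $X$ without minimizers such that, for all $\gamma>0$,
$$J_{\gamma f}o=c_{o,\eta(\tau(\gamma))}(r(\gamma)).$$
\item Let $K\subseteq\partial X$ be a nonempty separable set which, in the angular metric, is connected and has diameter at most $\pi/2$. Then there is a proper convex lower semicontinuous function $f$ on $X$ without minimizers such that $(J_{\gamma f}o)$ has growth $r$ and the limit set of $(J_{\gamma f})$ is the closure of $K$.
\end{enumerate}
In both cases, if $r(\gamma)\leq\gamma$ for all $\gamma$, then $f$ may be taken to be $1$-Lipschitz.
\end{theorem}

\begin{proof}
Let $m(\gamma):=0$ for $\gamma\leq1$ and $m(\gamma):=\int_1^\gamma\min\{r'/r,-v'/v\}\,dt$ for $\gamma\geq1$. This function is continuous and unbounded, and it satisfies the first condition in \eqref{clock}. The function $\omega(t):=\arccos((1+t)e^{-t})$ is an increasing homeomorphism from $[0,\infty)$ onto $[0,\pi/2)$, with $\lim_{t\to0}\omega(t)/t=1$. Let $\sigma$ be given by Lemma~\ref{slow}, and put $\tau:=\sigma\circ m$ and $\xi_\gamma:=\eta(\tau(\gamma))$. Then the second condition in \eqref{clock} also holds, and Proposition~\ref{interp} provides $f$. It has no minimizer, because $r$ is unbounded. This proves (a).

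Since $r\to\infty$, the points $c_{o,\xi_\gamma}(r_\gamma)$ and $\xi_\gamma$ have the same cluster points as $\gamma\to\infty$. So the limit set of $(J_{\gamma f})$ is that of $\eta$, and (b) follows from Lemma~\ref{paths}.
\end{proof}

A set which is compact in the angular metric is closed and separable in the cone topology. Thus every nonempty set which, in the angular metric, is compact, connected and of diameter at most $\pi/2$ is itself a limit set.

The same examples serve for the classical approximating curves. Let $(T_\gamma)$ be jointly firmly nonexpansive, with $F=\emptyset$, and put $z:=\frac1{1+\gamma}x+\frac\gamma{1+\gamma}T_{1+\gamma}x$. By \eqref{resid}, $T_1z=T_{1+\gamma}x$, so
\begin{equation}\label{browder}
R_{T_1,\gamma}x=\frac1{1+\gamma}x+\frac\gamma{1+\gamma}T_{1+\gamma}x.
\end{equation}
Hence the families $(R_{T_1,\gamma})$ and $(T_\gamma)$ have the same limit set.

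\begin{corollary}\label{vis}
Assume that $X$ is proper. Then the following are equivalent:
\begin{enumerate}[(a)]
\item $X$ is a visibility space.
\item For every jointly $(P_2)$ family $(T_\gamma)_{\gamma>0}$ and every $x\in X$, $T_\gamma x$ converges in $\ol X$ as $\gamma\to\infty$.
\item The same holds for the families $(J_{\gamma f})$, where $f$ is convex and $1$-Lipschitz.
\item The same holds for the families $(R_{T,\gamma})$, where $T$ is nonexpansive.
\end{enumerate}
\end{corollary}

\begin{proof}
Assume (a). If $F\neq\emptyset$, we apply Theorem~\ref{sipos}. If $F=\emptyset$, then $\Lambda$ is a singleton, by Theorem~\ref{limit}, since distinct boundary points are at angular distance $\pi$. As $\ol X$ is compact, the curve converges. This gives (b), of which (c) and (d) are special cases.

If (a) fails, then $(\partial X,\angle)$ contains a geodesic segment $K$ of length in $(0,\pi/2]$. Theorem~\ref{main}, with $r(\gamma):=\min\{\gamma,\sqrt\gamma\}$, gives a convex $1$-Lipschitz function $f$ such that $(J_{\gamma f})$ has limit set $K$. So (c) fails and, by \eqref{browder}, so does (d).
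\end{proof}

\begin{corollary}\label{eucl}
For a subset $K$ of the unit sphere of $\R^n$, the following are equivalent:
\begin{enumerate}[(a)]
\item $K$ is nonempty, compact and connected, and $\langle\xi,\zeta\rangle\geq0$ for all $\xi$, $\zeta\in K$.
\item $K$ is the set of cluster points of $J_{\gamma A}0/\|J_{\gamma A}0\|$ as $\gamma\to\infty$, for some maximally monotone operator $A$ without zeros.
\item The same holds with $A=\partial f$, for some convex $1$-Lipschitz function $f$ without minimizers.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{main} shows that (a) implies (c), which is a special case of (b). Theorem~\ref{limit} shows that (b) implies (a).
\end{proof}

Properness is needed in Corollary~\ref{vis}. The set $\{y\in\ell^2\mid0\leq y_i\leq1\text{ for all }i\geq1\}$ is a complete CAT(0) space with empty boundary, so it is vacuously a visibility space. However, the convex $1$-Lipschitz function $-\sum_{i\geq1}2^{-i}y_i$ has no minimizer on it, so its proximal curves do not converge.

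\section{The exact condition on the growth}\label{sec:growth}

We now prove that the test \eqref{test} cannot be weakened. The role of the integral in Theorem~\ref{main} is taken by the following function.

\begin{lemma}\label{content}
Let $r$ be a growth function which is not confining. Then there is a continuous, nondecreasing and surjective $m:(0,\infty)\to[0,\infty)$ such that, for all $\lambda\leq\mu$,
$$m(\mu)-m(\lambda)\leq\tan\Theta(\lambda,\mu).$$
\end{lemma}

\begin{proof}
Define the {\it cost} of a partition $\lambda=t_0<\ldots<t_n=\mu$ to be $\sum_{i<n}\tan\Theta(t_i,t_{i+1})$, and let $C(\lambda,\mu)$ be the infimum of these costs, with $C(\lambda,\lambda):=0$. By the monotonicity of $\Theta$, restricting a partition to a subinterval does not increase its cost. So $C(\lambda,\mu)$ does not decrease when $[\lambda,\mu]$ is enlarged.

Put $m(\gamma):=0$ for $\gamma\leq1$ and $m(\gamma):=C(1,\gamma)$ for $\gamma\geq1$. Then $m$ is nondecreasing. Appending an interval to a partition shows that it satisfies the required inequality, from which continuity follows. It remains to show that $m$ is unbounded.

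Suppose that $M:=\sup m$ is finite. Let $\eps>0$, and take $\Gamma_0\geq1$ with $m(\Gamma_0)>M-\eps$. Since $r$ is not confining, $r\to\infty$ and $v\to0$. By \eqref{theta}, we then have $\tan\Theta(\Gamma_0,\Gamma)>M+\eps$ for all sufficiently large $\Gamma$. Fix such a $\Gamma$, let $\Gamma'>\Gamma$, and take a partition of $[1,\Gamma']$ of cost less than $M+\eps$. None of its intervals can contain $[\Gamma_0,\Gamma]$, so it has a point $t\in[\Gamma_0,\Gamma]$. The part of the partition to the left of $t$ costs at least $m(t)>M-\eps$, so
$$C(\Gamma,\Gamma')\leq C(t,\Gamma')<2\eps.$$
We may therefore choose an increasing sequence $\Gamma_j\to\infty$, $j\geq1$, with $C(\Gamma_j,\Gamma_{j+1})<2^{-j}$. Concatenating partitions which witness these inequalities gives an increasing sequence $\gamma_k\to\infty$ with $\sum_k\Theta(\gamma_k,\gamma_{k+1})<\infty$. Hence $r$ is confining, a contradiction.
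\end{proof}

\begin{theorem}\label{exact}
Let $r$ be an unbounded growth function. Then the following are equivalent:
\begin{enumerate}[(a)]
\item $r$ is confining.
\item In every complete CAT(0) space, every resolvent curve with growth $r$ converges to a boundary point.
\item For every maximally monotone operator $A$ on $\R^2$ such that $\|J_{\gamma A}0\|=r(\gamma)$ for all $\gamma$, the direction $J_{\gamma A}0/r(\gamma)$ converges.
\end{enumerate}
Moreover, if $r$ is not confining, then for every acute path $\eta$ in the unit sphere of a Hilbert space $H$ there are a continuous, nondecreasing and surjective $\tau:(0,\infty)\to[0,\infty)$ and a maximally monotone operator $A$ on $H$ such that, for all $\gamma>0$,
$$J_{\gamma A}0=r(\gamma)\,\eta(\tau(\gamma)).$$
\end{theorem}

\begin{proof}
We first prove the last statement. Let $m$ be given by Lemma~\ref{content}, and let $\sigma$ be given by Lemma~\ref{slow} for $\omega:=\arctan$. Put $\tau:=\sigma\circ m$, $\xi_\gamma:=\eta(\tau(\gamma))$ and $u_\gamma:=r_\gamma\xi_\gamma$. For $\lambda\leq\mu$,
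$$\angle(\xi_\lambda,\xi_\mu)\leq\arctan(m(\mu)-m(\lambda))\leq\Theta(\lambda,\mu).$$
By the definition of $\Theta$, it follows that
$$\left\langle u_\lambda-u_\mu,\frac{u_\mu}\mu-\frac{u_\lambda}\lambda\right\rangle=(r_\mu v_\lambda+r_\lambda v_\mu)\cos\angle(\xi_\lambda,\xi_\mu)-(r_\lambda v_\lambda+r_\mu v_\mu)\geq0.$$
Thus $\{(u_\gamma,-u_\gamma/\gamma)\mid\gamma>0\}$ is a monotone set. By Zorn's lemma, it is contained in the graph of a maximally monotone operator $A$. Then $0\in u_\gamma+\gamma Au_\gamma$, that is, $J_{\gamma A}0=u_\gamma$.

Now (a) implies (b) by Theorem~\ref{conv}, and (c) is a special case of (b). If (a) fails, we apply the statement just proved to the acute path $\eta(s):=(\cos(\frac12\sin s),\sin(\frac12\sin s))$ in the unit circle, and we see that (c) fails.
\end{proof}

Together with Lemma~\ref{paths}, this shows that in $\R^n$ there is no intermediate behaviour. An unbounded growth function either forces the limit set to be a point, or is compatible with every set listed in Corollary~\ref{eucl}.

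Which alternative holds is not determined by the order of growth. The function $\sqrt\gamma$ is balanced, so by Theorem~\ref{main} it is compatible with every such set. On the other hand, for $k\in\Z$, let $r(\gamma):=2^{-k}\gamma$ on $[4^k,2\cdot4^k]$ and $r(\gamma):=2^{k+1}$ on $[2\cdot4^k,4^{k+1}]$. Then $\sqrt\gamma\leq r(\gamma)\leq\sqrt{2\gamma}$, but all terms of \eqref{test} vanish for $\gamma_k:=2^k$, so $r$ is confining. Curves with this growth exist in every space with nonempty boundary, by Proposition~\ref{interp} with $m$ and $\xi_\gamma$ constant.

\mbox{}

Two questions are not settled here. In a general proper space, Theorem~\ref{limit} gives connectedness in the cone topology, while Theorem~\ref{main} starts from connectedness in the angular metric. It would be interesting to classify the limit sets when these topologies differ, for instance in symmetric spaces of higher rank. We also do not know whether every growth function which is not confining is the growth of a divergent resolvent curve in every proper space without visibility. We have proved this for balanced functions in all such spaces, and for all non-confining functions in Euclidean spaces of dimension at least two.

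\end{document}
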